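# A short proof of the large-$q$ spectral form factor of quantum circuits with time reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Shivam and Chan found that the spectral form factor (SFF) of the random phase model with time reversal symmetry (TRS) becomes a classical partition function at large local dimension $q$. Global TRS gives an Ising model, and Floquet TRS gives a generalized Potts model. We give a short, self-contained proof that uses no Weingarten functions and no loop counting. One integration by parts on the unitary group shows that the large-$q$ SFF is a sum over the symmetries of the tensor network of the circuit, and these are read off by counting the copies of one gate. The argument covers the random phase model on any finite graph, including the TRS-breaking field, as well as the Haar-random and random matrix models. It has error $O(1/q)$ at fixed size and time. In circuits with local TRS we exclude certain times $t\le2$, at which the formulas fail. The one-dimensional scaling functions follow when $q\to\infty$ is taken first.

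## I. Introduction

Chaotic quantum systems are expected to have the spectral statistics of random matrix theory (RMT). Random circuits are among the few spatially extended systems in which this can be derived. The usual probe is the *spectral form factor*
$$K(t)=|\mathrm{Tr}\,U(t)|^2,$$
a double sum over Feynman paths. In the diagonal approximation [1], a path is paired with its translates in time and, in the presence of TRS, with their reversals.

In a many-body system, different sites can choose different pairings. Chan, De Luca and Chalker showed that, for large local dimension $q$, this turns the SFF of a Floquet circuit into the partition function of a Potts model [2,3]. Wu, Shivam and Chan extended the mapping to circuits with local, global and Floquet TRS [4]. Their Eq. (1), with the explicit weights they derive for it, is the theorem considered here.

The derivation in [4] starts from the Weingarten formula for the circular orthogonal ensemble (COE) [5,6] and the order of the Weingarten function on each cycle type. It selects the leading permutations by counting two kinds of loops. It then adapts the count to each model through bond constraints and folding.

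In this paper we replace these steps by one observation. The trace $\mathrm{Tr}\,U(t)$ is a homogeneous polynomial in the entries of the gates, with no complex conjugates. Each derivative multiplies the Haar mean square of such a polynomial by a nearly constant factor. We can therefore differentiate until no random matrix remains.

Sec. II states the theorem and Sec. III defines the models. Sec. IV gives the averaging method, Sec. V evaluates the SFF, and Sec. VI discusses the scope. The three lemmas are proved in the appendices.

## II. Results overview

Label the time slices of the trace by $s\in\mathbb Z_t$. Each symmetry class has a group $\Gamma$ of translations and reflections of time.

| Class | Elements of $\Gamma$ | Order | Spin model |
|---|---|---|---|
| No symmetries (Floquet, no TRS) | $s\mapsto m+s$ | $t$ | Potts |
| Local TRS only | $s\mapsto s$ | $1$ | trivial |
| Global TRS | $s\mapsto\pm s$ | $2$ | Ising |
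| Floquet TRS | $s\mapsto m\pm s$ | $2t$ | generalized Potts |

Here $m\in\mathbb Z_t$. A translation and a reflection count as different elements even when they agree as maps, as happens for $t\le2$. Set
$$d(\sigma,\sigma')=\#\{s\in\mathbb Z_t:\sigma(s)\ne\sigma'(s)\}.$$

**Theorem (Large-$q$ SFF [4]).** *Consider the random phase model (RPM), Haar-random model (HRM) and RMT model of Sec. III, at fixed size $L$ and time $t\ge1$. With local TRS only, assume $t\ge3$ for the RPM and $t\ge2$ for the HRM. For the RPM with both global and local TRS, assume $t\ne2$. Then, as $q\to\infty$,*
$$\overline{K^{\rm RPM}}=\sum_{\sigma\in\Gamma^L}\exp\Big[-\epsilon\sum_{\langle i,j\rangle}d(\sigma_i,\sigma_j)-b\sum_i d(\sigma_i,\mathrm{id})\Big]+O(1/q),\tag{1}$$
$$\overline{K^{\rm HRM}}=|\Gamma|+O(1/q),\qquad \overline{K^{\rm RMT}}=|\Gamma|+O(1/q).\tag{2}$$
*The implied constants depend only on $L$ and $t$.*

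The restrictions on $t$ are not stated in [4]. Sec. V A shows that they are necessary.

Several ingredients have precedents. That low Haar moments are nearly Gaussian goes back to Weingarten [7]. Quantitative versions follow from representation theory [8–10], and our Lemma 1 is an elementary form of this known comparison. Its proof uses the splitting of the Laplacian on $U(N)$ into a scalar and a sum of transpositions [11]. Discarding repeated labels is a standard device, used for example in [12]. The Gaussian phase average is that of [3,4].

Symmetry groups also organize the SFF of dual-unitary circuits [13], and a semiclassical derivation of the Potts model without TRS [14]. Recent large-$q$ treatments continue to use Weingarten diagrams [15,16]. The contribution here is the direct route from Lemma 1 to a sum over network symmetries, which treats all the models and classes at once.

## III. Models

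A CUE matrix is a Haar-random unitary. A COE matrix is $w^Tw$ with $w$ drawn from the CUE. The circuits are those of [4], written under the trace, where the half gates at the top and bottom combine into one layer.

### A. Random phase model

Place $L$ qudits on the sites of a finite graph without loops. Then
$$\mathrm{Tr}\,U(t)=\mathrm{Tr}[P_tH_t\cdots P_1H_1].$$
The layer $H_s=\bigotimes_i h_{i,s}$ of one-site gates leads from slice $s-1$ to slice $s$. The layer $P_s$ is diagonal, with entries
$$\exp\Big[\mathrm i\sum_{\langle i,j\rangle}\varphi^{ij}_s(a_i,a_j)+\mathrm i\sum_i\chi^i_s(a_i)\Big].$$
The values of $\varphi$ and $\chi$ are centred Gaussians of variances $\epsilon$ and $b$. The phases $\chi$ are drawn afresh at each time and break global TRS. The symmetric models have $b=0$.

### B. Haar-random model

Take a chain of even length $L\ge4$ with periodic or open boundary conditions (pbc or obc). Then
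$$\mathrm{Tr}\,U(t)=\mathrm{Tr}[H_{2t}\cdots H_1],$$
where $H_s$ consists of two-site gates on the bonds $(j,j+1)$ with $j\equiv s \pmod 2$.

### C. Symmetry classes

All gates and phase values are independent, apart from the identifications below. Layer indices are cyclic.

| Class | Gates | RPM | HRM |
|---|---|---|---|
| No symmetries | CUE | $H_s=H_1$, $\varphi_s=\varphi_1$ | $H_{s+2}=H_s$ |
| Local TRS only | COE | none | none |
| Global TRS | see below | $H_{1-s}=H_s^T$, $\varphi_{-s}=\varphi_s$ | $H_{2-s}=H_s^T$ |
| Floquet TRS | COE | $H_s=H_1$, $\varphi_s=\varphi_1$ | $H_{s+2}=H_s$ |

In the global class, a layer identified with its own transpose has COE gates. The other layers have COE gates in the model *with* local TRS, and CUE gates in the model *without* it. In every class of the RPM,
$$\varphi_{\sigma(s)}=\varphi_s\qquad\text{for all }\sigma\in\Gamma.\tag{3}$$

### D. Random matrix theory

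The RMT model is the RPM with one site and no phases. For global TRS it is the version without local TRS. For local TRS only, it is instead a product of $t$ independent CUE matrices.

## IV. Differential approach

**Lemma 1 (Gradient of a Haar polynomial).** *Let $f$ be a homogeneous polynomial of degree $k\ge1$ in the entries of an $N\times N$ matrix $u$, with no complex conjugates. Write $\|f\|^2$ for the CUE average of $|f(u)|^2$, and $\partial_{ia}=\partial/\partial u_{ia}$. Then*
$$\Big|\sum_{i,a}\|\partial_{ia}f\|^2-kN\|f\|^2\Big|\le k(k-1)\|f\|^2.\tag{4}$$

*Proof.* See Appendix A.

This is the only fact about Haar averages that we need. To apply it, write every COE gate as $w^Tw$, so that all the random matrices are CUE.

**Definition 1 (Networks and paths).** A *network* is a finite set of vertices, each a copy of one of several independent CUE gates. A gate on $p$ qudits has dimension $N=q^p$ and $2p$ numbered *legs*, $p$ for its row index and $p$ for its column index. All legs are joined in pairs by $n$ *wires*. A transposed gate is a copy of the same gate, wired upside down.

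A *labelling* $x$ assigns a value in $\{1,\dots,q\}$ to each leg. It selects a matrix entry at each vertex, and $M(x)$ denotes the product of these entries. A *path* is a labelling that is constant on each wire. A path is *self-avoiding* if different wires carry different labels.

**Definition 2 (Pairings and symmetries).** A *pairing* $\omega$ is a permutation of the vertices that sends each vertex to a copy of the same gate. It acts on legs by preserving their numbers. A *symmetry* is a pairing that maps wires to wires.

**Lemma 2 (Diagonal approximation).** *Fix a network and let $q\ge n$. For every function $F$ on paths with $|F|\le1$,*
$$\overline{\Big|\sum_aF(a)M(a)\Big|^2}=\sum_{\text{symmetries }\omega}\big\langle F(a)F(a\circ\omega)^*\big\rangle+O(1/q).\tag{5}$$
*Here $\langle\cdot\rangle$ is the uniform average over self-avoiding paths $a$, and the implied constant depends only on the network.*

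*Proof.* See Appendix A.

## V. Spectral form factor

### A. Symmetries of the circuits

**Lemma 3 (Symmetries).** *Under the assumptions of the theorem, consider the network of one site of the RPM, of the whole HRM, or of the RMT model. Its symmetries are exactly the $|\Gamma|$ translations and reflections of time listed in Sec. II.*

*Proof.* See Appendix B.

The translations and reflections correspond to the ladder and twisted diagrams in Lemma 1 of [4].

*Examples.* At the excluded times there are additional symmetries. For independent COE matrices, the networks $\mathrm{Tr}\,h_1$ and $\mathrm{Tr}\,h_2h_1$ have a reflection, so their SFF tends to $2$ rather than $1$. The same holds for the local TRS HRM at $t=1$. With both global and local TRS, one site of the RPM at $t=2$ is $\mathrm{Tr}\,h_1^2$, whose SFF tends to $4$ rather than $2$. Thus none of the restrictions can be dropped.

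### B. Many-body quantum chaos

*Proof of the theorem.* In the HRM and the RMT model, $\mathrm{Tr}\,U=\sum_aM(a)$. Lemma 2 with $F=1$ and Lemma 3 give (2).

In the RPM, the network is a disjoint union of $L$ cycles with no gate in common. Its symmetries are therefore the tuples $\sigma\in\Gamma^L$. Let $a_i(s)$ be the label of site $i$ on slice $s$. Then $\mathrm{Tr}\,U=\sum_ae^{\mathrm iS(a)}M(a)$, where
$$S(a)=\sum_{s}\Big[\sum_{\langle i,j\rangle}\varphi_s^{ij}\big(a_i(s),a_j(s)\big)+\sum_i\chi_s^i\big(a_i(s)\big)\Big].$$
Apply Lemma 2 with $F=e^{\mathrm iS}$ for fixed phases. The error is uniform in $F$, so we may then average over the phases.

Fix a self-avoiding path $a$ and a bond $\langle i,j\rangle$. This bond contributes $t$ distinct Gaussian variables to $S(a)$. It also contributes $t$ distinct variables to $S(a\circ\sigma)$, namely
$$\varphi^{ij}_s\big(a_i(\sigma_i(s)),\,a_j(\sigma_j(s))\big),\qquad s\in\mathbb Z_t.$$
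By self-avoidance and (3), such a variable also occurs in $S(a)$ exactly when $\sigma_i(s)=\sigma_j(s)$. Hence $2d(\sigma_i,\sigma_j)$ independent variables of this bond survive in $S(a)-S(a\circ\sigma)$.

Likewise, $\chi^i_s(a_i(\sigma_i(s)))$ occurs in $S(a)$ exactly when $\sigma_i(s)=s$. So $2d(\sigma_i,\mathrm{id})$ variables of site $i$ survive.

Each surviving $\varphi$ contributes a factor $e^{-\epsilon/2}$ to the average of $e^{\mathrm i[S(a)-S(a\circ\sigma)]}$, and each surviving $\chi$ contributes $e^{-b/2}$. The product does not depend on $a$ and equals the summand of (1). ∎

It remains to identify (1) with the explicit formulas of [4]. Write $Z=\lim_{q\to\infty}\overline{K^{\rm RPM}}$. Scaling limits, in the sense of [17], are taken in $Z$ with $\epsilon>0$ fixed.

#### 1. Local TRS

The group is trivial, so $Z=1$.

#### 2. Global TRS

The reflection $s\mapsto-s$ moves $\alpha$ slices, where $\alpha=t-1$ for odd $t$ and $\alpha=t-2$ for even $t$. Put $\eta_i=1$ for the identity and $\eta_i=-1$ for the reflection. Then
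$$Z=\sum_{\eta}\exp\Big[-\frac{\epsilon\alpha}2\sum_{\langle i,j\rangle}(1-\eta_i\eta_j)-\frac{b\alpha}2\sum_i(1-\eta_i)\Big].\tag{6}$$
This is the ferromagnetic Ising model in a field. The general-graph formula in [4] displays $t$ in place of $\alpha$, but the derivation and the chain formulas there use $\alpha$.

On a chain, put $y=e^{-\epsilon\alpha}$ and $r=e^{-b\alpha}$. Then $Z_{\rm pbc}=\mathrm{Tr}\,T^L$ and $Z_{\rm obc}=v^TT^{L-1}v$, where
$$T=\begin{pmatrix}1&y\sqrt r\\ y\sqrt r&r\end{pmatrix},\qquad v=\begin{pmatrix}1\\ \sqrt r\end{pmatrix}.$$
The eigenvalues are $\lambda_\pm=\frac12\big[1+r\pm\sqrt{(1-r)^2+4ry^2}\big]$. For $b=0$ this gives
$$Z_{\rm pbc}=(1+y)^L+(1-y)^L,\qquad Z_{\rm obc}=2(1+y)^{L-1}.$$
As $L,t\to\infty$ with $Le^{-\epsilon\alpha}\to x$, we obtain the Ising scaling functions
$$Z_{\rm pbc}\to2\cosh x,\qquad Z_{\rm obc}\to2e^x.\tag{7}$$

#### 3. Floquet TRS

Take $b=0$. Two distinct translations disagree on every slice, as do two distinct reflections. Their weight is $z=e^{-\epsilon t}$, the domain wall of type I in [4].

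The translation $m+s$ and the reflection $m'-s$ agree when $2s\equiv m'-m \pmod t$. For odd $t$ there is one solution, so the weight is $ze^{\epsilon}$. For even $t$ the weight is $ze^{2\epsilon}$ if $m'-m$ is even, and $z$ otherwise. These are the domain walls of type II. Thus (1) is the generalized Potts model.

On a chain, let $J$ be the $t\times t$ matrix of ones, and let $J'_{mm'}=(-1)^{m-m'}$. The transfer matrix is
$$\begin{pmatrix}A&B\\B&A\end{pmatrix},\qquad A=(1-z)\mathbb 1+zJ,\qquad B=z(cJ+c'J').$$
Here $(c,c')=(e^\epsilon,0)$ for odd $t$, and $(c,c')=\frac12(e^{2\epsilon}+1,\,e^{2\epsilon}-1)$ for even $t$.

The matrices $A\pm B$ equal $(1-z)\mathbb 1$ on the complement of the constant vector and, for even $t$, the alternating vector. With $\mu$ running over the list $(1+c,\,1-c,\,c',\,-c')$, we get
$$Z_{\rm pbc}=(2t-4)(1-z)^L+\sum_\mu(1-z+tz\mu)^L,$$
$$Z_{\rm obc}=2t\,[1-z+tz(1+c)]^{L-1}.$$
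As $L,t\to\infty$ with $Ltz\to x$ and $t$ of fixed parity,
$$Z_{\rm pbc}-2t\to\sum_\mu e^{\mu x}-4-2x,\qquad \frac{Z_{\rm obc}}{2t}\to e^{(1+c)x}.\tag{8}$$

#### 4. No symmetries

For $b=0$, only type I walls occur, so (1) is the $t$-state Potts model. Its transfer matrix on a chain is $A$. In the limit $Ltz\to x$, this gives $Z_{\rm pbc}-t\to e^x-x-1$ and $Z_{\rm obc}/t\to e^x$.

## VI. Discussion and outlook

The large-$q$ SFF is a weighted count of network symmetries. This explains why the two circuit models behave differently. The Haar gates of the HRM form a connected network, so all sites share one pairing. Those of the RPM form one component per site, so domain walls survive.

The same count gives higher moments. For the HRM, $K^m$ corresponds to $m$ disjoint copies of a connected network. Under the assumptions of the theorem these have $m!\,|\Gamma|^m$ symmetries, so $\overline{K^m}\to m!\,|\Gamma|^m$.

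Our error bound is not uniform in $L$ and $t$, so (7) and (8) require $q\to\infty$ first, as in [4]. We have not treated the separate results of [4] on the dual Ginibre model, the partial SFF and correlation functions. Correlation functions contain both $U$ and $U^\dagger$ in one trace, and would need an extension of Lemma 1.

## References

[1] M. V. Berry, Proc. R. Soc. A **400**, 229 (1985).

[2] A. Chan, A. De Luca and J. T. Chalker, Phys. Rev. X **8**, 041019 (2018).

[3] A. Chan, A. De Luca and J. T. Chalker, Phys. Rev. Lett. **121**, 060601 (2018).

[4] W. Wu, S. Shivam and A. Chan, *Many-body quantum chaos and time reversal symmetry*, arXiv:2503.23475.

[5] P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. **37**, 4904 (1996).

[6] S. Matsumoto, *General moments of matrix elements from circular orthogonal ensembles*, arXiv:1109.2409.

[7] D. Weingarten, J. Math. Phys. **19**, 999 (1978).

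[8] J. Faraut and A. Korányi, J. Funct. Anal. **88**, 64 (1990).

[9] A. W. Harrow, *Approximate orthogonality of permutation operators, with application to quantum information*, arXiv:2309.00715.

[10] T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

[11] T. Lévy, *Schur–Weyl duality and the heat kernel measure on the unitary group*, arXiv:math/0703690.

[12] T. Metger, A. Poremba, M. Sinha and H. Yuen, *Pseudorandom unitaries with non-adaptive security*, arXiv:2402.14803.

[13] B. Bertini, P. Kos and T. Prosen, *Random matrix spectral form factor of dual-unitary quantum circuits*, arXiv:2012.12254.

[14] M. F. I. Kieler, F. Fritzsch and A. Bäcker, *Semiclassical foundation of universality in chaotic quantum circuits*, arXiv:2605.27052.

[15] D. Harkin, C. Y. Leung and A. Chan, *Topological spectral form factor reveals emergent non-Hermitian single-particle $\mathcal{PT}$ transitions from many-body quantum chaos*, arXiv:2606.19331.

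[16] J. T. Chalker, *Random quantum circuits, chaos and quantum thermalization*, arXiv:2608.21303.

[17] A. Chan, S. Shivam, D. A. Huse and A. De Luca, Nat. Commun. **13**, 7484 (2022).

## Appendix A: Haar averages

*Proof of Lemma 1.* Give the homogeneous polynomials of degree $k$ the Haar inner product. It is positive definite: $f(e^{\mathrm iH})$ is entire in $H$, so it vanishes identically if it vanishes for all Hermitian $H$.

For a matrix $Y$, let $D_Yf(u)=\frac{d}{d\tau}f(ue^{\tau Y})\big|_{\tau=0}$. Invariance of Haar measure gives $D_Y^\dagger=D_{Y^\dagger}$ for anti-Hermitian $Y$. Both sides are antilinear in $Y$, so this holds for all $Y$. Taking $Y$ to be a matrix unit, we find that
$$D_{ac}=\sum_iu_{ia}\partial_{ic}\qquad\text{satisfies}\qquad D_{ac}^\dagger=D_{ca}.$$
Since $u$ is unitary, $\sum_{a,c}|D_{ac}f|^2=\sum_{i,c}|\partial_{ic}f|^2$. By the product rule and Euler's identity,
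$$\sum_{a,c}D_{ca}D_{ac}=kN+X,\qquad X=\sum_{i,j,a,c}u_{jc}\,u_{ia}\,\partial_{ja}\partial_{ic}.$$
Hence $X$ is self-adjoint, and
$$\sum_{i,c}\|\partial_{ic}f\|^2=kN\|f\|^2+\langle f,Xf\rangle.$$

On a monomial, $X$ picks an ordered pair of factors and exchanges their column indices. The result is a sum of $k(k-1)$ monomials. So $X$ multiplies the $\ell^1$ norm of the coefficients by at most $k(k-1)$. Its eigenvalues are therefore at most $k(k-1)$ in modulus, which gives (4). ∎

*Proof of Lemma 2.* Set $F=0$ on labellings that are not paths, and let $f=\sum_xF(x)M(x)$. If gate $g$ has dimension $N_g$ and $k_g$ copies, then $f$ is homogeneous of degree $k_g$ in $g$. The pairings form a group $\Omega$ of order $\prod_gk_g!$. Counting legs gives $\prod_gN_g^{k_g}=q^n$.

For a labelling $y$, let $\partial^y$ differentiate once for each vertex, with respect to the entry that $y$ selects there. By the product rule, $\partial^yf$ is the constant $\sum_{\omega\in\Omega}F(y\circ\omega)$. Therefore
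$$\sum_y|\partial^yf|^2=|\Omega|\sum_{\omega\in\Omega}\sum_aF(a)F(a\circ\omega)^*.$$

We can also take these derivatives one vertex at a time. Apply Lemma 1 to the gate at that vertex with the other gates fixed, and then average over the other gates. Each step multiplies the total mean square by $kN_g(1+O(1/q))$, where $k$ is the current degree in that gate. Thus
$$\sum_y|\partial^yf|^2=(1+O(1/q))\,|\Omega|\,q^n\,\overline{|f|^2}.$$
Comparing the two expressions,
$$\overline{|f|^2}=(1+O(1/q))\sum_{\omega\in\Omega}q^{-n}\sum_aF(a)F(a\circ\omega)^*.$$

At most $\binom n2q^{n-1}$ of the $q^n$ paths fail to be self-avoiding, so these contribute $O(1/q)$. If $a$ is self-avoiding, two legs have the same label only when they share a wire. Then $a\circ\omega$ is a path exactly when $\omega$ is a symmetry, and all other terms vanish. This proves (5). ∎

## Appendix B: Symmetries of the circuits

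*Proof of Lemma 3.* By the identifications in Sec. III C, the elements of $\Gamma$ give $|\Gamma|$ distinct symmetries. A translation shifts the circuit by whole periods. A reflection turns it upside down, exchanging each $w$ with a $w^T$. In the HRM its axis passes through the middle of a COE layer.

For the converse, note that each network is connected. A symmetry that fixes a vertex fixes its legs, hence its neighbours, and hence every vertex. So a symmetry is determined by the image of any one vertex. It suffices to find a vertex with at most $|\Gamma|$ possible images.

*No symmetries and Floquet TRS.* Every gate has exactly $t$ or $2t$ copies, respectively.

*Global TRS.* If some layer is identified with its own transpose, each half gate $w$ in it has exactly two copies. This covers the HRM, and the RPM at odd $t$. In the RPM without local TRS, and in the RMT model, every gate has exactly two copies.

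There remains the RPM with local TRS at even $t\ge4$. Its cycle contains
$$h_2\,h_1\,h_t\,h_{t-1}=h_2\,(w^Tw)(w^Tw)\,h_{t-1},$$
and $w$ occurs nowhere else. Only the two inner copies of $w$ are wired solely to copies of $w$. So an inner copy has at most two images.

*Local TRS only.* In the RMT model each gate occurs once. In the RPM or HRM, choose a site on which every layer acts, and let $w^Tw$ be its gate in the first layer. At that site, the column leg of one copy of $w$ is wired to the second layer. The same leg of the other copy is wired to the last layer. By the assumption on $t$, these are different layers with no gate in common. So no symmetry exchanges the two copies of $w$. ∎
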